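# What the Global Model Reveals About a Client of Zero Weight: Sharp Thresholds in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with client-specific step sizes $c^{(i)}/n^{\delta_i}$, a client whose step size decays faster than the others has weight zero in the limiting ODE. This paper determines how much of that client's data nevertheless remains in the sequence of global models. Let $\gamma$ be the gap between the exponents. For a strongly convex limiting cost, two data distributions of the client give laws of this sequence that are either equivalent or singular. The alternative is decided by an explicit series in the first $K=\lfloor 1/(2\gamma)\rfloor$ cumulants of the client's gradient. A pathwise version holds without convexity.

In Gaussian linear regression with mini-batches, the client's entire data distribution is recoverable if and only if $\gamma\le 1/4$, in every dimension. For $\gamma<1/4$ the optimal error after $R$ rounds is of order $R^{2\gamma-1/2}$. A client that uses exact gradients and step size $c/n$ reveals much less: against isotropic partners, exactly $K$ Krylov vectors.

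## 1. Introduction

Federated learning (FL) trains one model on the data of $L$ clients, who exchange only model parameters [2]. Let $f(w,\xi)$ be the cost of $w\in\mathbb R^d$ on a sample $\xi$, and let $g=\nabla_w f$. In round $r\ge1$, client $i$ starts from the global model $w_r$ and performs the steps $n=(r-1)N+1,\dots,rN$ of

$$
u\leftarrow u-a^{(i)}_nS^{(i)}_n(u),\qquad S^{(i)}_n(u)=\frac1m\sum_{j=1}^m g(u,\xi^{(i)}_{n,j}),\qquad a^{(i)}_n=\frac{c^{(i)}}{n^{\delta_i}}. \tag{1}
$$

The server averages the $L$ end points to obtain $w_{r+1}$. The point $w_1$ is fixed, and client 1 has the smallest exponent $\delta=\delta_1$.

Srihari, Paul and Bhikkaji [1] showed, for $3/4<\delta_i\le1$, that the global model tracks the ODE

$$
\dot w=-\frac1L\sum_i p^{(i)}\nabla F^{(i)}(w),\qquad F^{(i)}(w)=Ef(w,\xi^{(i)}),\qquad p^{(i)}=\lim_n \frac{a^{(i)}_n}{a^{(1)}_n}. \tag{2}
$$

A client will be called *leading* if $\delta_i=\delta$ and *quiet* otherwise. Quiet clients do not appear in (2). It is remarked in [1] that the owner of an exclusive dataset might choose to be quiet, and that held-out data of its class would expose this.

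Both statements invite improvement. One may hope that the quiet data drop out of every almost sure property of the run, and not only out of the ODE. In the other direction, one may hope to learn about a quiet client from the global models, with no held-out data. This paper finds the exact limit of both improvements. It is governed by

$$
\gamma=\min_{i\text{ quiet}}(\delta_i-\delta),\qquad K=\Big\lfloor\frac1{2\gamma}\Big\rfloor. \tag{3}
$$

An observer is assumed to know the algorithm, the step sizes and the distributions of the leading clients. It sees $(w_r)_{r\ge1}$ but no individual update. A quantity is *recoverable* if one Borel function of $(w_r)$ equals it almost surely, for every quiet distribution in the class considered. If two quiet distributions give equivalent (mutually absolutely continuous) laws of $(w_r)$, then no quantity on which they differ is recoverable.

### 1.1 Related Work

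The closest reconstruction results are those of Driouich et al. [3] and Diana et al. [4]. They recover a client's least squares optimum from that client's own messages, and show that $\Omega(d)$ messages can be necessary. Lam et al. [5] separate aggregated updates by exploiting varying participation. In the present setting every client takes part in every round, only the aggregate is seen, and the target's share of it tends to zero. The impossibility results below hold after infinitely many rounds.

The dichotomy between equivalence and singularity is due to Kakutani [6] for product measures. The Hellinger argument for dependent sequences is due to Kabanov, Liptser and Shiryaev; see [7]. Shepp [8] found the $\ell^2$ condition for deterministic translations of an IID sequence. Okazaki and Sato [9] proved that an $\ell^4$ condition is necessary for translations with random signs, which is the ancestor of the threshold $1/4$ below. In FL the translations depend on the iterate and are fed back into it, and this feedback produces the Krylov vectors.

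Three other standard ideas are used. These are the linearization of stochastic approximation [10], moment matching for Gaussian convolutions (as in [11]), and the Chebyshev and reflection argument for linear equations [12].

### 1.2 Contributions

1. A necessary and sufficient condition is given for two families of quiet clients to produce equivalent laws (Theorem 1). It allows any number of quiet clients, any $N$, and all exponents in $(1/2,1]$.
2. In Gaussian regression with mini-batches, the distribution of a quiet client is recoverable exactly when $\gamma\le1/4$, and the optimal rate is found for $\gamma<1/4$ (Theorem 3). Every schedule allowed in [1] lies on the recoverable side. For $\gamma>1/4$ one gradient is recoverable and nothing more.
3. With exact gradients and quiet exponent 1, the threshold drops to $1/(2d+2)$. For $d>K$ the minimax error is computed exactly (Theorem 4). The client's own sampling noise is therefore what gives it away in Theorem 3.
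4. In mean estimation, all datasets of $n$ records are recoverable exactly when $\gamma\le1/(2n)$ (Corollary 5).

The assumptions are listed in Section 2 and their consequences are proved in Section 3. Section 4 contains the general criterion and Section 5 the examples. Section 6 concludes.

## 2. Assumptions

**A1.** The map $g(\cdot,\xi)$ is $C^2$, and $|g(0,\xi)|+\sup_w|\nabla g(w,\xi)|+\sup_w|\nabla^2g(w,\xi)|\le\Lambda(\xi)$. The variable $\Lambda$ has all moments under each client's distribution.

**A2.** $c^{(i)}>0$ and $1/2<\delta_i\le1$, and some client is quiet. Thus $0<\gamma\le1-\delta<1/2$ and $K\ge1$.

**A3.** All samples are independent, and those of one client are identically distributed.

**A4.** The mini-batch gradient $S^{(1)}_n(w)$ of client 1 is a mixture of Gaussian laws, measurably in $w$. The random covariance $\Sigma$ in the mixture satisfies $\sup_wE\,\lambda_{\min}(\Sigma)^{-\beta/2}<\infty$ for some $\beta>1/\gamma$.

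**A5.** The limiting cost $F=\sum_ip^{(i)}F^{(i)}$ is strongly convex, with minimizer $w^*$.

By decreasing $\beta$, it is assumed that $2K<\beta\le2K+2$. Assumption A4 holds if client 1 adds nondegenerate Gaussian noise to its gradients. It is shown in Section 5.1 to hold in regression with no added noise. No density is required of the quiet clients.

### 2.1 Comparison of the assumptions

| | [1] | Here |
|---|---|---|
| Exponents | $(3/4,1]$ | $(1/2,1]$ |
| Gradients | bounded second moment | linear growth, all moments |
| Smoothness | Lipschitz mean gradient | A1 |
| Smoothing noise | not needed | client 1 only |
| Bounded iterates | assumed | an event in Theorem 1(a); proved under A5 |

In [1] one index per round is reserved for averaging. This changes only constants.

## 3. Consequence of Assumptions

Write $E_r$ for expectation given the rounds before $r$, and $\|\cdot\|_q$ for the $L^q$ norm. The symbol $\Pi(w)$ denotes a bound $C(1+|w|)^C$ that is independent of $r$ and may change between lines. Put

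$$
\eta_r=\frac NLa^{(1)}_{rN}\asymp r^{-\delta},\qquad p^{(i)}_r=\frac{a^{(i)}_{rN}}{a^{(1)}_{rN}},\qquad Y_r=\frac{w_r-w_{r+1}}{\eta_r}.
$$

Then $Y_r=\sum_iY^{(i)}_r$, where $Y_r^{(i)}=\frac1N\sum_n(a_n^{(i)}/a^{(1)}_{rN})S_n^{(i)}(u_n^{(i)})$ and the $u_n^{(i)}$ are the local iterates. Write $Y_r=U_r+V_r$ for the leading and quiet parts. Given $w_r$, the $Y^{(i)}_r$ are independent. Let $G^{(i)}_r(w)=\frac1N\sum_nS^{(i)}_n(w)$, which is an average of $M=Nm$ independent gradients at $w$.

**C1.** *If $x_r\ge0$ and $x_{r+1}\le(1-c\eta_r)x_r+\eta_rO(r^{-s})$ for large $r$, then $x_r=O(r^{-s})$. The same holds with $o$ in place of $O$.*

*Proof.* Let $C$ bound the implied constant for large $r$. Since $1/r=o(\eta_r)$, the sequence $y_r=r^sx_r$ eventually satisfies $y_{r+1}\le(1-c\eta_r/2)y_r+2C\eta_r$. Hence $\limsup y_r\le4C/c$. ∎

**C2.** *Given $w_r=w$, for every $q$,*

$$
\|Y^{(i)}_r\|_q\le Cp_r^{(i)}(1+|w|),\qquad \|Y^{(i)}_r-p^{(i)}_rG^{(i)}_r(w)\|_q\le C\eta_r(1+|w|).
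$$

*Proof.* Let $\Lambda_*$ be the largest value of $\Lambda$ among the client's samples in this round. Induction over the $N$ steps gives $|u^{(i)}_n-w|\le C\eta_r(1+\Lambda_*)^N(1+|w|)$. Also $a_n^{(i)}/a_{rN}^{(1)}=p_r^{(i)}(1+O(1/r))$. Both bounds now follow from A1. ∎

**C3.** Let $\zeta_r$ be martingale differences and let $\psi_r$ be predictable. The martingale strong law [13, §§12.13–12.14] gives

$$
\frac{\sum_{r\le R}\langle\psi_r,\zeta_r\rangle}{\sum_{r\le R}|\psi_r|^2}\to0 \quad\text{a.s. on }\Big\{\sum_r|\psi_r|^2=\infty,\ \sup_rE_r|\zeta_r|^2<\infty\Big\}. \tag{4}
$$

Suppose now that $k\le K$ and that

$$X_r=\sum_{j\le k}\psi_{j,r}\theta_j+o(r^{-k\gamma})+\rho_r+\zeta_r$$

is observed. Here the $\psi_{j,r}$ are known scalars with $|\psi_{j,r}|\asymp r^{-j\gamma}$, while $\sum|\rho_r|^2<\infty$ and $\sup_r E_r|\zeta_r|^2<\infty$. *Then $\theta_1,\dots,\theta_k$ are recoverable.* Indeed $\sum_r\psi_{j,r}^2=\infty$, so (4) and the Cauchy–Schwarz inequality give, successively in $j$,

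$$
\theta_j=\lim_R\frac{\sum_{r\le R}\psi_{j,r}\big(X_r-\sum_{l<j}\psi_{l,r}\theta_l\big)}{\sum_{r\le R}\psi_{j,r}^2}.
$$

**C4.** *Assume A5. Let $F_r=\sum_ip_r^{(i)}F^{(i)}$, and define the noise-free run by*

$$
z_1=w_1,\qquad z_{r+1}=z_r-\eta_r\nabla F_r(z_r). \tag{5}
$$

*Then $|z_r-w^*|=O(r^{-\gamma})$, and $e_r=w_r-z_r$ satisfies $\|e_r\|_q=O(\sqrt{\eta_r})$ for every $q$. In particular $e_r=o(r^{-s})$ a.s. for every $s<\delta/2$.*

*Proof.* For some $\mu>0$ and all large $r$, $\mu I\preceq\nabla^2F_r\preceq CI$. Since $\nabla F_r(w^*)=O(r^{-\gamma})$, the first claim follows from C1.

For even $q$, use the inequality

$$|x+y|^q\le|x|^q+q|x|^{q-2}\langle x,y\rangle+C(|x|^{q-2}|y|^2+|y|^q)$$

with $x=e_r$ and $y=e_{r+1}-e_r$. By C2, for large $r$,

$$
E_r|e_{r+1}|^q\le(1-q\mu\eta_r+C\eta_r^2)|e_r|^q+C\eta_r^2|e_r|^{q-2}+C\eta_r^q .
$$

By Young's inequality this is at most $(1-\mu\eta_r)|e_r|^q+C\eta_r^{1+q/2}$. Apply C1, and then the Borel–Cantelli lemma. ∎

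**C5.** *Assume A4 and A5. Let $\zeta_r(w)=\sum_ip_r^{(i)}G_r^{(i)}(w)-\nabla F_r(w)$, and put*

$$
\ell_1=0,\qquad \ell_{r+1}=(I-\eta_r\nabla^2F_r(z_r))\ell_r-\eta_r\zeta_r(z_r).
$$

*Then $\|\ell_r\|_4=O(\sqrt{\eta_r})$, $\|e_r-\ell_r\|_2=O(\eta_r)$, and $\operatorname{Cov}(\ell_r)\succeq c\eta_rI$ for large $r$.*

Note that the inputs $\zeta_r(z_r)$ are centred and independent.

*Proof.* The first bound is proved as in C4. By C2, C4 and Taylor's formula, $y_r=e_r-\ell_r$ satisfies

$$
y_{r+1}=(I-\eta_r\nabla^2F_r(z_r))y_r-\eta_r(\zeta_r(w_r)-\zeta_r(z_r))+\rho_r,\qquad\|\rho_r\|_2=O(\eta_r^2).
$$

The middle term is conditionally centred and has $L^2$ norm $O(\eta_r^{3/2})$. Therefore

$$\|y_{r+1}\|_2\le\big((1-\mu\eta_r)^2\|y_r\|_2^2+C\eta_r^3\big)^{1/2}+C\eta_r^2.$$

Squaring gives $\|y_{r+1}\|_2^2\le(1-\mu\eta_r)\|y_r\|_2^2+C\eta_r^3$, and C1 applies.

By A4 and Jensen's inequality, $\operatorname{Cov}\zeta_r(w)\succeq cI$. The least eigenvalue $\lambda_r$ of $\operatorname{Cov}(\ell_r)$ thus eventually obeys $\lambda_{r+1}\ge(1-C\eta_r)\lambda_r+c\eta_r^2$. As $\eta_r$ decreases, $\lambda_r\ge c'\eta_r$ follows by induction for small $c'>0$. ∎

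**C6.** Write $\mathsf h^2=\int(\sqrt{d P}-\sqrt{d\tilde P})^2$ for the squared Hellinger distance. *Let $U$ be a Gaussian mixture with $E\lambda_{\min}(\Sigma)^{-\beta/2}\le C_0$, independent of $V$ and $\tilde V$. Then*

$$
\mathsf h^2(U+V,U+\tilde V)\le C\Big(\sum_{k\le K}|EV^{\otimes k}-E\tilde V^{\otimes k}|^2+E|V|^\beta+E|\tilde V|^\beta\Big), \tag{6}
$$

*where $C$ depends only on $d$, $K$ and $C_0$.*

*Proof.* First let $U$ be standard normal. Replacing $V$ by $V'=V1_{|V|\le1}$ costs at most $2P(|V|>1)\le2E|V|^\beta$ in squared Hellinger distance. Since $\beta\ge2K$, it changes each moment of order $k\le K$ by at most $(E|V|^\beta)^{1/2}$. The same holds for $\tilde V$.

Relative to the standard normal law $\Phi$, the sum $U+V'$ has density

$$\varphi(y)=E\exp(\langle y,V'\rangle-|V'|^2/2)\ge e^{-|y|-1/2}.$$

Taylor expansion in $V'$ to order $K$ gives

$$
|\varphi(y)-\tilde\varphi(y)|\le Ce^{2|y|}\Big(\sum_{k\le K}|EV'^{\otimes k}-E\tilde V'^{\otimes k}|+E|V'|^{K+1}+E|\tilde V'|^{K+1}\Big).
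$$

Here $(E|V'|^{K+1})^2\le E|V|^\beta$, since $\beta\le2K+2$. The bound $\mathsf h^2\le\int(\varphi-\tilde\varphi)^2\varphi^{-1}d\Phi$ and the triangle inequality prove (6) in this case.

In general, condition on the mixture component and apply this case to $\Sigma^{-1/2}V$ and $\Sigma^{-1/2}\tilde V$. The right side grows by a factor of at most $1+\lambda_{\min}(\Sigma)^{-\beta/2}$. Joint convexity of $\mathsf h^2$ completes the proof. ∎

## 4. Identifiability analysis

Consider two federations that differ only in the distributions of the quiet clients. Let $P$ and $\tilde P$ be their laws of $(w_r)$. Let $\kappa^{(i)}_k(w)$ be the $k$-th cumulant tensor of $g(w,\xi^{(i)})$, so that $\kappa_1$ is the mean and $\kappa_2$ the covariance. Define

$$
D_r(w)=\Big(\sum_i(p_r^{(i)})^k\big(\kappa^{(i)}_k(w)-\tilde\kappa^{(i)}_k(w)\big)\Big)_{k=1}^K. \tag{7}
$$

Let $\mathcal B$ be the set of bounded sequences, and let $\mathcal E=\{\sum_r|D_r(w_r)|^2<\infty\}$.

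**Theorem 1.** *Let both federations satisfy A1–A4.*

*(a) The restrictions of $P$ and $\tilde P$ to $\mathcal B\cap\mathcal E$ are equivalent. Their restrictions to $\mathcal B\setminus\mathcal E$ are singular.*

*(b) Assume also A5, and let $z_r$ be the noise-free run (5) of the first federation. Then $P$ and $\tilde P$ are equivalent if*

$$
J=\sum_r\big(|D_r(z_r)|^2+\eta_r|\nabla D_r(z_r)|^2\big) \tag{8}
$$

*is finite, and singular otherwise.*

The first term of (8) is what the drift of the global model reveals. The second is what its fluctuations reveal.

*Proof.* **Moments and cumulants.** Given $w_r=w$, let $\Delta^Y_r(w)$ collect the differences between the two federations in the moments of $Y_r$ of orders $1,\dots,K$. Define $\Delta_r^V(w)$ in the same way for $V_r$.

By C2, the $k$-th cumulant of $Y_r^{(i)}$ is $M^{1-k}(p_r^{(i)})^k\kappa_k^{(i)}(w)+O(\eta_r\Pi(w))$. Cumulants add over clients. Moments and cumulants up to order $K$ are polynomials in one another, and all are bounded by $\Pi(w)$. Hence

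$$
|\Delta^V_r|\le\Pi\cdot(|D_r|+\eta_r),\qquad |D_r|\le\Pi\cdot(|\Delta^Y_r|+\eta_r). \tag{9}
$$

**Equivalence.** The last mini-batch gradient of client 1 enters $U_r$ with coefficient $1/N$. Conditioning on all other samples shows that $U_r$ is a Gaussian mixture as in C6, uniformly in $r$ and $w$. Its conditional law is the same in both federations.

Both transition kernels therefore have positive densities. By C2, C6 and (9), their Hellinger distance satisfies

$$
\mathsf h_r^2(w)\le\Pi(w)\big(|D_r(w)|^2+\eta_r^2+r^{-\beta\gamma}\big). \tag{10}
$$

Since $2\delta>1$ and $\beta\gamma>1$, the series $\sum_r\mathsf h_r^2(w_r)$ is finite on $\mathcal B\cap\mathcal E$.

Write the ratio of the $\tilde P$ and $P$ transition densities in round $r$ as $(1+\nu_r)^2$, with $\nu_r>-1$. Under $P$,

$$
E_r\nu_r^2=\mathsf h_r^2(w_r),\qquad E_r\nu_r=-\tfrac12\mathsf h_r^2(w_r). \tag{11}
$$

By martingale convergence, $\sum\nu_r^2$ and $\sum\nu_r$ converge a.s. on $\mathcal B\cap\mathcal E$. The likelihood ratio $\mathcal L_R=\prod_{r<R}(1+\nu_r)^2$ thus has a positive limit $\mathcal L_\infty$ there.

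Fatou's lemma gives $\tilde P(A)\ge E[\mathcal L_\infty1_A]$ for cylinder sets $A$, and hence for all Borel sets. So $P\ll\tilde P$ on $\mathcal B\cap\mathcal E$. The converse holds by symmetry.

**Singularity.** Put $\mathbf Y_r=(Y_r^{\otimes k})_{k\le K}$ and $\Delta_r=\Delta_r^Y(w_r)=E_r\mathbf Y_r-\tilde E_r\mathbf Y_r$. On $\mathcal B\setminus\mathcal E$, (9) gives $\sum|\Delta_r|^2=\infty$. On this set the conditional variances of $\mathbf Y_r$ are bounded under both laws. By (4), the statistic

$$
\frac{\sum_{r\le R}\langle\Delta_r,\mathbf Y_r-\tilde E_r\mathbf Y_r\rangle}{\sum_{r\le R}|\Delta_r|^2}
$$

tends there to 1 $P$-a.s. and to 0 $\tilde P$-a.s. This proves (a).

**The zero–one law.** Under A5, C4 gives $P(\mathcal B)=\tilde P(\mathcal B)=1$. By A1, the first two derivatives of $D_r$ are bounded by $\Pi$. Hence C4 and C5 give

$$
D_r(w_r)=D_r(z_r)+\nabla D_r(z_r)\ell_r+\rho_r,\qquad\|\rho_r\|_2=O(\eta_r).
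$$

Since $\sum|\rho_r|^2<\infty$ a.s., the event $\mathcal E$ coincides a.s. with $\{\mathcal S_\infty<\infty\}$, where

$$
\mathcal S_R=\sum_{r_0\le r\le R}|D_r(z_r)+\nabla D_r(z_r)\ell_r|^2
$$

and $r_0$ is large and fixed. Let $J_R$ be the corresponding partial sum of (8). As $\ell_r$ is centred, C5 and Minkowski's inequality give

$$
cJ_R\le E\mathcal S_R\le\|\mathcal S_R\|_2\le CJ_R .
$$

If $J<\infty$, then $P(\mathcal E)=1$.

If $J=\infty$, the Paley–Zygmund inequality bounds $P(\mathcal S_R\ge cJ_R/2)$ away from zero. Thus $P(\mathcal S_\infty=\infty)>0$. Changing finitely many of the independent inputs $\zeta_j(z_j)$ changes $\ell_r$ by $O(\exp(-cr^{1-\delta}))$, which is square summable. So $\{\mathcal S_\infty=\infty\}$ is a tail event, and Kolmogorov's law gives $P(\mathcal E)=0$.

The same reasoning gives $\tilde P(\mathcal E)\in\{0,1\}$. By (a), $P(\mathcal E)$ and $\tilde P(\mathcal E)$ vanish together, so they are equal. Part (b) now follows from (a). ∎

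When there is one quiet client its index is dropped, so that $p_r$ is a constant multiple of $r^{-\gamma}$. The next result gives explicit estimators and needs no convexity.

**Proposition 2.** *Assume A1–A3 and one quiet client. On the event that $w_r$ converges to some $w_\infty$, the cumulants $\kappa_1(w_\infty),\dots,\kappa_K(w_\infty)$ of that client are recoverable.*

*Proof.* Define symmetric tensors $X_{k,r}$ by the identity of formal power series

$$
\frac{e^{\langle t,Y_r\rangle}}{E_re^{\langle t,U_r\rangle}}=\sum_k\frac{\langle X_{k,r},t^{\otimes k}\rangle}{k!}.
$$

For example, $X_{1,r}=Y_r-E_rU_r$. Each $X_{k,r}$ is a polynomial in $Y_r$ and in the conditional moments of $U_r$, so the observer can compute it. Conditional independence and C2 give

$$
E_rX_{k,r}=E_rV_r^{\otimes k}=p_r^k\,E[G_r(w)^{\otimes k}]\big|_{w=w_r}+O(\eta_r\Pi(w_r)),\qquad E_r|X_{k,r}|^2\le\Pi(w_r). \tag{12}
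$$

By C3, the first $K$ moments of $G_r(w)$ at $w=w_\infty$ are recoverable. They determine its cumulants $M^{1-k}\kappa_k(w_\infty)$. ∎

Since $K\ge1$, no choice of exponents in A2 hides the quiet client's gradient at the limit point.

## 5. Examples

### 5.1 Federated Linear Regression

Let $f(w,(x,y))=\frac12(y-x^\top w)^2$. A client with parameters $(A,v,\sigma^2)$, where $A\succ0$ and $\sigma>0$, draws $x\sim\mathcal N(0,A)$ and $y=x^\top v+\epsilon$ with independent $\epsilon\sim\mathcal N(0,\sigma^2)$. The regression model of [1] is the case of isotropic $A$. Throughout this subsection the leading clients are of this form, one client is quiet, and $m>1/\gamma$.

Assumptions A1 and A5 are clear. To check A4, put $u=w-v$ and $s^2=\sigma^2+u^\top Au$. Given the residuals $x_j^\top w-y_j\sim\mathcal N(0,s^2)$, the $x_j$ are independent Gaussian vectors with covariance

$$A-Auu^\top A/s^2\succeq(\sigma^2/s^2)A.$$

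The mini-batch gradient is thus conditionally Gaussian with $\Sigma\succeq\sigma^2\chi_m^2A/m^2$. So A4 holds for $1/\gamma<\beta<m$. By Isserlis' formula,

$$
\kappa_1(w)=Au,\qquad\kappa_2(w)=s^2A+Auu^\top A. \tag{13}
$$

Let $H=\nabla^2F$, which is constant and known to the observer.

#### Case 1: The quiet client uses mini-batches

Let its parameters be $\theta=(B,v,\sigma^2)$ with $v\ne w^*$. Its mean gradient at $w^*$ is $b=B(w^*-v)\neq0$.

**Theorem 3.**

*(a) If $\gamma\le1/4$, then $\theta$ is recoverable.*

*(b) If $\gamma>1/4$, then $b$ is recoverable, and any two parameters with the same $b$ give equivalent laws. Every $\tilde v$ in the half-space $\langle b,w^*-\tilde v\rangle>0$ is the optimum of such an equivalent client.*

*(c) Let $\gamma<1/4$. On any compact parameter set, some estimator based on $w_1,\dots,w_R$ has error $O_P(R^{2\gamma-1/2})$, uniformly in $\theta$. Conversely, for each $\theta$ there are $c>0$ and $\theta_R\to\theta$ with the following property. For large $R$, every estimator of $v$ based on $w_1,\dots,w_R$ errs by at least $cR^{2\gamma-1/2}$ with probability at least $1/4$, under $\theta$ or under $\theta_R$.*

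*Proof.* **(a)** The vector $y_r=z_r-w^*+p_rH^{-1}b$ satisfies

$$
y_{r+1}=(I-\eta_rH)y_r-\eta_rp_rB(z_r-w^*)+(p_{r+1}-p_r)H^{-1}b.
$$

The last two terms are $\eta_rO(r^{-2\gamma})$, because $1-\delta\ge\gamma$. So $y_r=O(r^{-2\gamma})$ by C1. Since $\gamma\le1/4<\delta/2$, C4 gives

$$
(w_r-w^*)/p_r\to-H^{-1}b\quad\text{a.s. and in every }L^q. \tag{14}
$$

By (12), almost surely $E_rX_{1,r}=p_rb+p_r^2b_2+o(p_r^2)+O(\eta_r)$, where $b_2=-BH^{-1}b$. As $K\ge2$, C3 recovers $b$ and $b_2$. By Proposition 2 and (13), the observer also recovers

$$
W=E[G_r(w^*)^{\otimes2}]=\tfrac1Ms^2B+(1+\tfrac1M)bb^\top,\qquad s^2=\sigma^2+b^\top B^{-1}b.
$$

With $\Gamma=MW-(M+1)bb^\top$, the parameters are

$$
s^2=\frac{|\Gamma H^{-1}b|}{|b_2|},\qquad B=\frac\Gamma{s^2},\qquad v=w^*-B^{-1}b,\qquad\sigma^2=s^2-b^\top B^{-1}b. \tag{15}
$$

**(b)** Proposition 2 recovers $b$. Here $K=1$, so equal values of $b$ give $D_r(w)=p_r(B-\tilde B)(w-w^*)$. By C4,

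$$J\le C\sum_r(r^{-4\gamma}+r^{-\delta-2\gamma})<\infty,$$

and Theorem 1 applies. For $u=w^*-\tilde v$ with $\langle b,u\rangle>0$, the matrix $\tilde B=bb^\top/\langle b,u\rangle+I-uu^\top/|u|^2$ is positive definite and satisfies $\tilde Bu=b$.

**(c), upper bound.** Let $\Theta$ be the compact set. The constants in C2 and C4, and the $L^q$ convergence in (14), are uniform on $\Theta$.

For $R/2\le r<R$, put $\tau_r=p_r/p_R=(r/R)^{-\gamma}$. The Gram matrix of $(\tau_r)$ and $(\tau_r^2)$, divided by $R$, has a nonsingular limit. So there are weights $\omega_{j,r}=O(1/R)$ with $\sum_r\omega_{j,r}\tau_r^l=1_{j=l}$ for $j,l\in\{1,2\}$. Set

$$
\hat\Psi=\Big(p_R^{-1}\sum_r\omega_{1,r}X_{1,r},\ \ p_R^{-2}\sum_r\omega_{2,r}X_{1,r},\ \ p_R^{-2}\sum_r\omega_{2,r}X_{2,r}\Big).
$$

Let $\Psi_R(\theta')$ be the same expression with $X_{k,r}$ replaced by $p_r^kE_{\theta'}[G_r(w)^{\otimes k}]|_{w=w_r}$. By (12) and the orthogonality of martingale differences,

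$$
\|\hat\Psi-\Psi_R(\theta)\|_2\le Cp_R^{-2}(R^{-1/2}+\eta_R)=O(R^{2\gamma-1/2}).
$$

The map $\Psi_R$ is a polynomial of fixed degree in $\theta'$. By (14), its coefficients converge in probability to those of

$$\Psi(\theta')=(b',-B'H^{-1}b,W').$$

Formulas (15) invert $\Psi$, with the true $b$ in the factor $H^{-1}b$ and $b'$ elsewhere. The inverse is smooth near the compact set $\Psi(\Theta)$. Hence $|\Psi(\theta')-\Psi(\theta)|\ge c|\theta'-\theta|$, uniformly on $\Theta$.

With probability tending to one, $\Psi_R$ satisfies this inequality with $c/2$. On that event a measurable minimizer $\hat\theta$ of $|\hat\Psi-\Psi_R(\cdot)|$ over $\Theta$ obeys $|\hat\theta-\theta|\le(4/c)|\hat\Psi-\Psi_R(\theta)|$.

**(c), lower bound.** For $0<t\le1$, compare $\theta$ with

$$
\Big((1+t)B,\ w^*-\frac{w^*-v}{1+t},\ \sigma^2\Big).
$$

This parameter has the same $b$, and its optimum is at distance at least $t|w^*-v|/2$ from $v$. The cumulants are polynomials in $(\theta,w)$, so $|D_r(w)|\le t\,\Pi(w)(p_r|w-w^*|+p_r^2)$. By (10) and (14),

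$$
E\,\mathsf h_r^2(w_r)\le Ct^2r^{-4\gamma}+C(\eta_r^2+r^{-\beta\gamma}).
$$

For fixed $r$ the left side tends to zero with $t$, because the law of the samples is continuous in total variation. Take $t=\varepsilon R^{2\gamma-1/2}$, which defines $\theta_R$. Splitting the sum at a large fixed index gives

$$\limsup_R\sum_{r<R}E\mathsf h_r^2(w_r)\le C\varepsilon^2.$$

By (11), $E\sum_{r<R}\nu_r^2=O(\varepsilon^2)$ and $E|\sum_{r<R}\nu_r|=O(\varepsilon)$. For small $\varepsilon$ and large $R$, it follows that $P(\mathcal L_R\ge1/2)\ge3/4$. An event of the first $R$ models with $P$-probability at least $3/4$ therefore has $\tilde P$-probability at least $1/4$. Apply this to the event that the estimate is closer to $v$ than half the distance between the two optima. ∎

If the quiet exponent is 1, the recoverable range is exactly $\delta\ge3/4$. Near this boundary recovery is very slow. The exponents $0.76$ and $1$ used in [1] give the optimal rate $R^{-0.02}$.

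#### Case 2: The quiet client uses exact gradients

Let the quiet gradient be the deterministic vector $B(w-v)$, with $B\succ0$. Let $H=\alpha I$, as for the isotropic clients of [1]. Translate coordinates so that $w^*=0$, and let $T_K$ be the Chebyshev polynomial of degree $K$.

**Theorem 4.** *If $\delta+2\gamma\le1$, distinct pairs $(B,v)$ give singular laws. Suppose that $\delta+2\gamma>1$, as is always the case when the quiet exponent is 1. Then:*

*(a) The vectors $Bv,B^2v,\dots,B^Kv$ are recoverable. Any two pairs that share these vectors give equivalent laws.*

*(b) The optimum $v$ is recoverable over all pairs if and only if $K\ge d+1$, that is, $\gamma\le1/(2d+2)$.*

*(c) Let $d>K$ and $Q>1$, and consider all pairs with $I\preceq B\preceq QI$ and $|v|\le1$. The least $\varrho$ for which some estimator satisfies $|\hat v-v|\le\varrho$ a.s. for all these pairs is*

$$
\varrho_K=1\Big/T_K\Big(\frac{Q+1}{Q-1}\Big).
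$$

*Proof.* Only the first cumulant is nonzero, and $\nabla D_r=p_r(B-\tilde B)$. The second series in (8) diverges exactly when $B\ne\tilde B$ and $\delta+2\gamma\le1$. If $B=\tilde B$ and $v\ne\tilde v$, the first series diverges. This proves the opening claim.

**(a)** Define known scalars by $\phi_{0,r}=1$ and, for $j\ge1$,

$$
\phi_{j,1}=0,\qquad\phi_{j,r+1}=(1-\alpha\eta_r)\phi_{j,r}-\eta_rp_r\phi_{j-1,r}.
$$

Applying C1 to $|\phi_{j,r}-(-p_r/\alpha)^j|$, inductively in $j$, gives $\phi_{j,r}\sim(-p_r/\alpha)^j$. By (5), the remainder $y_r=v-z_r-\sum_{j=0}^{K-1}\phi_{j,r}B^jv$ obeys

$$
y_{r+1}=(I-\alpha\eta_rI-\eta_rp_rB)y_r-\eta_rp_r\phi_{K-1,r}B^Kv.
$$

So $y_r=O(r^{-K\gamma})$, and $p_ry_r$ is square summable. By C4 and $\delta+2\gamma>1$, the sequence $p_re_r$ is a.s. square summable too. Up to square summable errors, therefore,

$$
-E_rX_{1,r}=\sum_{j=1}^Kp_r\phi_{j-1,r}B^jv,
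$$

$$
-D_r(z_r)=p_r(Bv-\tilde B\tilde v)+\sum_{j=1}^{K-1}p_r\phi_{j,r}(B-\tilde B)B^jv .
$$

The first identity and C3 recover the $K$ vectors. If two pairs share them, the right side of the second identity vanishes, and so $J<\infty$.

**(b)** By the Cayley–Hamilton theorem, the span of $Bv,\dots,B^dv$ is $B$-invariant and contains $v$. If $K\ge d+1$, the recovered vectors determine $B$ on this span. They hence determine $v=B^{-1}(Bv)$.

If $K\le d$, choose a pair for which $v,Bv,\dots,B^{K-1}v$ are independent. Choose $u$ orthogonal to $Bv,\dots,B^{K-1}v$ but not to $v$. Then $\tilde B=B+uu^\top$ and $\tilde v=\tilde B^{-1}Bv$ have the same $K$ vectors, and $\tilde v\ne v$.

**(c)** Let

$$q(\lambda)=\varrho_K\,T_K\Big(\frac{Q+1-2\lambda}{Q-1}\Big).$$

Then $q(0)=1$, and $|q|\le\varrho_K$ on $[1,Q]$. The estimator $\hat v=(I-q(B))v$ is a fixed linear combination of the recovered vectors, and its error is at most $\varrho_K$.

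For the lower bound, take $1=\lambda_0<\dots<\lambda_K=Q$ with $q(\lambda_j)=(-1)^j\varrho_K$. Let $l_j$ be the value at 0 of the $j$-th Lagrange polynomial on these nodes. Its sign is $(-1)^j$, so interpolation of $q$ gives $\varrho_K\sum_j|l_j|=1$.

Take $B=\operatorname{diag}(\lambda_0,\dots,\lambda_K,1,\dots,1)$. Take $v_j^2=\varrho_K|l_j|$ for $0\le j\le K$, with the other coordinates zero, so that $|v|=1$. Every polynomial $\pi$ of degree at most $K$ with $\pi(0)=1$ satisfies

$$
1\le\sum_j|l_j|\,|\pi(\lambda_j)|=\varrho_K^{-1}\sum_jv_j^2|\pi(\lambda_j)|\le\varrho_K^{-1}|\pi(B)v|.
$$

Hence $v$ is at distance at least $\varrho_K$ from the span of $Bv,\dots,B^Kv$.

Let $O$ be the orthogonal reflection in this span. By (a), the pairs $(B,v)$ and $(OBO,Ov)$ give equivalent laws. Any almost sure guarantee of radius $\varrho$ thus holds for both centres at once. Since $|v-Ov|\ge2\varrho_K$, this forces $\varrho\ge\varrho_K$. ∎

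For the exponents $0.76$ and $1$ one has $K=2$. A mini-batch client is then recovered completely. For an exact-gradient client in dimension $d\ge3$, the best worst-case error tends to the trivial value 1 as $Q\to\infty$.

### 5.2 Federated Mean Estimation

Let $f(w,\xi)=\frac12|w-\xi|^2$, and let the leading clients have nondegenerate Gaussian data. One quiet client samples uniformly, with replacement, from $n$ records $\xi_1,\dots,\xi_n\in\mathbb R^d$. Assumptions A1, A4 and A5 hold for every batch size.

**Corollary 5.** *Two datasets give equivalent laws if and only if their moments agree up to order $K$. The multiset of records is recoverable, over all datasets of size $n$, if and only if $\gamma\le1/(2n)$.*

*Proof.* Since $g=w-\xi$, equal moments give $D_r=0$, and Theorem 1 applies. Conversely, these moments are recoverable by Proposition 2.

If $K\ge n$, Newton's identities give the polynomial $\prod_j(s-\langle t,\xi_j\rangle)$ in $(s,t)$. Its linear factors give the records.

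If $K<n$, take the records $\cos(\varphi+2\pi j/n)$, $1\le j\le n$, on one coordinate axis. Their moments of order below $n$ do not depend on $\varphi$. Distinct values of $\varphi\in[0,\pi/n]$ give distinct datasets. ∎

In particular, the order $K$ in Theorem 1 cannot be lowered.

## 6. Conclusion

A weight of zero in the ODE (2) does not remove a client from the almost sure behaviour of the run. What remains is described exactly by the series (8). For a single quiet client it always includes the gradient at the limit point. For the exponents admitted in [1], it includes the whole distribution of a mini-batch Gaussian regression client with $v\neq w^*$. The lower bounds show that the thresholds $1/4$, $1/(2d+2)$ and $1/(2n)$, the rate $R^{2\gamma-1/2}$ and the Chebyshev radius cannot be improved.

**Future Directions:** Equivalence rules out exact recovery, but it does not make the two laws close and is not a differential privacy guarantee. Quantitative bounds of that kind would be of interest. Regression with small batches, $m\le1/\gamma$, is not covered here, and it is left open whether more is revealed in that case.
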